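\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\ert}{\mathsf{ert}}
\newcommand{\Unif}{\mathtt{Unif}}
\newcommand{\flip}{\mathtt{flip}}
\newcommand{\While}{\mathtt{while}}
\newcommand{\If}{\mathtt{if}}
\newcommand{\Else}{\mathtt{else}}
\newcommand{\Skip}{\mathtt{skip}}
\newcommand{\Halt}{\mathtt{halt}}
\newcommand{\Empty}{\mathtt{empty}}
\newcommand{\sample}{\mathrel{{:}{\approx}}}
\newcommand{\Alg}{\mathbb{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathbf{1}}

\begin{document}

\title{Computing the Order of Magnitude of\\ Expected Run--Times of\\ Probabilistic One--Counter Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Orders of Magnitude of Expected Run--Times}
\institute{}
\maketitle

\begin{abstract}
We show how to compute, up to a constant factor, the expected run--time of every
probabilistic program with a size parameter $N$, one counter ranging over
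$0,\dots,N$, and finitely many variables of finite range. Tests are linear,
probabilities are quotients of polynomial weights in the counter and $N$, loops may
be nested, and there is no non--determinism. The class contains the coupon collector
and bounded random walks. On each residue class of $N$ modulo a computable number,
the expected run--time is eventually zero, eventually infinite, or
$\Theta(e^{\varphi(N)}N^a\log^b N)$. Here $\varphi$ is a finite sum of terms
$(c+d\log N)N^\gamma$, the exponent $a$ is real algebraic, and $b$ is an integer. Our
algorithm computes these data, using the equality test for $1$--periods of Sert\"oz,
Ouaknine and Worrell. Expected polynomial time and the asymptotic comparison of two
programs are therefore decidable for this class. Every positive algebraic $a$ occurs
with every integer $b$. With a second counter the order of magnitude is not
computable.
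\end{abstract}

\section{Introduction}
\label{sec:intro}

The analysis of a randomized algorithm usually ends with an order of magnitude. The
coupon collector
\[
C_{\mathit{cp}}\colon\quad \While\,(x<N)\,\bigl\{\If\,\bigl(\flip(\tfrac{N-x}{N})\bigr)\,\{x:=x+1\}\ \Else\ \{\Skip\}\bigr\},
\]
for example, takes $\Theta(N\log N)$ steps on average from $x=0$. Here $\flip(p)$ is a
guard that holds with probability $p$. Kaminski, Katoen, Matheja and
Olmedo~\cite{KKMO} introduced the $\ert$ calculus for proving such statements. They
related it to Nielson's logic for orders of magnitude~\cite{Nielson} and applied it to
the coupon collector and to a random walk. Their loop rules are complete, but the
user has to find the invariants and then extract their asymptotics. For general
programs this cannot be automated~\cite{KK}. We ask whether it can be automated for
\emph{all} programs built from the ingredients of these two case studies: a size
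parameter, a counter, finite control, and coins whose bias depends on the counter and
the parameter.

Even short programs of this kind are delicate. Consider
\begin{align*}
C_1\colon\quad & x:=0;\ \While\,(x<N)\,\bigl\{x:=x+1;\ \If\,\bigl(\flip(\tfrac{x}{x+N})\bigr)\,\{\Skip\}\ \Else\ \{\Halt\}\bigr\},\\
C_2\colon\quad & x:=0;\ \While\,(x<N)\,\bigl\{\If\,(\flip(p))\,\{x:=x+1\}\ \Else\ \{x:=0\}\bigr\}
\end{align*}
for a rational $0<p<1$. Program $C_1$ takes constant expected time and avoids $\Halt$
with probability $1/\binom{2N}{N}$. Program $C_2$ takes expected time $\Theta(p^{-N})$.
So $C_1;C_2$ runs in constant expected time if $p>1/4$, in exponential time if $p<1/4$,
and in time $\Theta(\sqrt N)$ if $p=1/4$. To find the last answer, an algorithm must
detect the identity $\int_0^1\log\frac{s}{1+s}\,ds=-\log 4$, and it must know two
exponential quantities up to a constant factor. Finite control adds further effects:
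in Section~\ref{sec:cases} we obtain the expected run--times
$\Theta(N^{\sqrt2}/\log N)$ and $\Theta(2^Ne^{-\sqrt N}/\sqrt N)$.

We answer the question positively for programs without non--determinism. Our main
result (Theorem~\ref{thm:main}) states that, on residue classes of $N$, a finite
non--zero expected run--time of such a program has the form
\[
\Theta\Bigl(\exp\Bigl(\sum\nolimits_k (c_k+d_k\log N)N^{\gamma_k}\Bigr)\cdot N^a\cdot(\log N)^b\Bigr),
\]
and that this expression can be computed from the program text. We make no assumption
on drift, irreducibility or termination. In particular, it is decidable whether a
program of the class runs in expected polynomial time. The polynomial run--times that
occur are exactly the functions $N^a\log^bN$ with $a$ real algebraic and $b$ an integer
that do not tend to zero (Theorem~\ref{thm:spectrum}). The restriction to one counter
is necessary (Theorem~\ref{thm:two}).

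The proof first writes the expected run--time as a quotient of two sums over spanning
forests. Each sum is obtained from a product of $N+1$ \emph{non--negative} matrices of
fixed size whose entries depend on the position and on $N$. The core of the paper
determines the entries of all such products up to a constant factor
(Theorem~\ref{thm:products}). The matrices may be reducible, and their eigenvalues may
cross or approach each other at any polynomial rate. We handle these cases uniformly,
by upper and lower invariants built from a resolvent.

\paragraph{Related work.}
Complete algorithms for expected run--times of counter programs have so far assumed
constant probabilities. Br\'azdil \emph{et al.}~\cite{BKK} decide finiteness of the
expected termination time of probabilistic one--counter automata and approximate it.
Giesl \emph{et al.}~\cite{GGH} compute exact expected run--times of single loops with
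constant increments. Boreale \emph{et al.}~\cite{BCP} analyze run--time distributions
through one--counter automata and generating functions. Ajdar\'ow and
Ku\v{c}era~\cite{AK} and Ajdar\'ow~\cite{Ajdarow} classify asymptotic estimates for
probabilistic vector addition systems. They allow non--determinism and several counters,
but no zero tests, and their estimates hold in probability and up to factors
$N^{\pm\epsilon}$. None of these models has the coin of the coupon collector.

Closest to our goal are two methods that do cover state--dependent probabilities.
Chatterjee \emph{et al.}~\cite{CFM} derive logarithmic, linear and almost--linear upper
bounds from recurrences, including that of the coupon collector. Blondin \emph{et
al.}~\cite{BEK} derive upper bounds for population protocols. Both methods are sound,
but they need not find the true order. Finkel \emph{et al.}~\cite{FHY} decide a
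qualitative property, decisiveness, for subclasses of one--counter chains with
polynomial weights.

Expansions resembling ours are classical for linear recurrences without a second
parameter~\cite{BT}, and they arise in the WKB analysis of particular population
models~\cite{AM}. We borrow the forest formula for Markov chains~\cite{Chaiken,FW}, the
passage from logical definitions to transfer matrices~\cite{FM}, the use of resolvents
to correct test functions~\cite{EK}, and the use of preparation
theorems~\cite{LR,Miller} to expand parametric integrals~\cite{CLR}. Exponential rates
are compared by the algorithm of Sert\"oz \emph{et al.}~\cite{SOW}, which rests on work
of Huber and W\"ustholz~\cite{HW}. We need it only to compute the order, not to prove
that it exists.

\paragraph{Organization of the paper.}
Section~\ref{sec:language} introduces counter programs and Section~\ref{sec:orders}
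states the main theorem. Section~\ref{sec:forests} reduces it to matrix products.
Section~\ref{sec:positive} treats positive matrices and Section~\ref{sec:general} the
general case. Section~\ref{sec:cases} contains case studies and shows that the theorem
is sharp. Section~\ref{sec:conclusion} lists open questions. Three auxiliary lemmas are
proved in the appendix.

\section{A Language of Counter Programs}
\label{sec:language}

We use the language of~\cite{KKMO} without non--deterministic choice:
\[
C ::= \Empty \mid \Skip \mid \Halt \mid v\sample\mu \mid C;C \mid
\If\,(\xi)\,\{C\}\,\Else\,\{C\} \mid \While\,(\xi)\,\{C\}.
\]
Each $\Skip$, assignment and guard evaluation costs one unit of time. A \emph{counter
program} has a read--only parameter $N\ge1$, a counter $x\in\{0,\dots,N\}$, and finitely
many \emph{flags}, which are variables with a fixed finite range. Its expressions are
built as follows.
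\begin{itemize}
\item A \emph{term} is an expression $e=ax+bN+c$ with rational $a,b,c$.
\item A \emph{test} is a Boolean combination of inequalities $e\ge0$, congruences
$x\equiv c$ and $N\equiv c$ modulo constants, and conditions on flags.
\item A \emph{weight} is a polynomial with non--negative rational coefficients in
expressions $\max\{e,0\}$.
\item A \emph{target} is $x+c$ with an integer $c$, or $\lfloor bN+c\rfloor$ with
rational $b,c$.
\end{itemize}
A distribution expression lists finitely many outcomes with weights $w_1,\dots,w_k$ and
selects the $i$--th with probability $w_i/\sum_jw_j$. The outcomes are flag values,
targets for the counter, or truth values. A guard is a test or a distribution over
truth values. We also allow $x\sample\Unif[e_1\ldots e_2]$ for targets $e_1,e_2$. The
program halts if all weights of a distribution vanish, or if it meets a value or
interval for $x$ that is not a non--empty part of $\{0,\dots,N\}$.

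Let $\sigma_N$ be the state with parameter $N$, counter $0$, and fixed initial flags. We
study the expected run--time
\[
T_C(N)\;=\;\ert[C](\mathbf 0)(\sigma_N).
\]

\begin{example}[Boolean arrays]\label{ex:arrays}
Take a program with flags, a Boolean array of length $N$ that is initially zero, and
finitely many index variables that initially point to the first cell. Indices may be
sampled from $\Unif[1\ldots N]$, copied, compared for equality, and used to read and
write cells. Tests may refer to the number $x$ of ones. By symmetry, it suffices to
remember $x$, the equalities between indices, and the bits they point to. Suppose that
the indices point to $k_1$ ones and $k_0$ zeros. A sample hits each of these cells with
weight $1$, another one with weight $x-k_1$, and another zero with weight $N-x-k_0$. We
obtain a counter program with the same run--time up to a constant factor. This applies
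to the array version of the coupon collector in~\cite{KKMO}, to the birthday problem,
and to two--state epidemic and voter processes on a complete graph.\hfill$\triangle$
\end{example}

\section{Orders of Magnitude of Expected Run--Times}
\label{sec:orders}

\emph{Semialgebraic} means first--order definable without parameters in the ordered
field of real numbers. Let $\Alg$ be the field of real algebraic numbers. By a
\emph{period} we mean an absolutely convergent integral over $\mathbb R$ of a
semialgebraic function of one variable. Periods form an $\Alg$--vector space that
contains $\Alg$ and the logarithms of its positive elements. They are $1$--periods,
that is, integrals of algebraic differentials on curves along paths with algebraic
endpoints. Equality of $1$--periods is decidable~\cite[Corollary~1.0.13]{SOW}. Since
periods can be approximated numerically, their signs are computable too.

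\begin{definition}[Orders]
An \emph{order} is a function
\[
E(N)=\exp\Bigl(\sum\nolimits_k(c_k+d_k\log N)N^{\gamma_k}\Bigr)\cdot N^a\cdot(\log N)^b,
\]
where the sum is finite, the $\gamma_k\in(0,1]$ are rational, the $c_k$ are periods,
$d_k,a\in\Alg$, and $b\in\mathbb Z$. The order is \emph{simple} if the sum is zero.
\end{definition}
Products and quotients of orders are orders. Two orders can be compared effectively by
inspecting their coefficients in turn. A finite sum of orders is within a constant
factor of its largest summand, and we identify it with that summand.

\begin{theorem}[Computability of the order of magnitude]\label{thm:main}
Given a counter program $C$, one can compute a modulus $\Lambda$ and, for each residue
class modulo $\Lambda$, determine which of the following holds for all sufficiently
large $N$ in the class:
\[
T_C(N)=0,\qquad T_C(N)=\infty,\qquad\text{or}\qquad T_C(N)=\Theta(E(N))\text{ for an order }E.
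\]
One of the three cases always applies, and in the last one $E$ can be computed.
\end{theorem}

\begin{corollary}\label{cor:decide}
For counter programs $C,C'$ and an order $E$, the following statements about
$N\to\infty$ are decidable: $T_C$ is polynomially bounded; $T_C=O(E)$; $T_C=O(T_{C'})$.
If $T_C$ is not polynomially bounded, then $T_C(N)\ge2^{N^\epsilon}$ for some
$\epsilon>0$ and all large $N$ in some residue class.
\end{corollary}
\begin{proof}
Pass to a common modulus and compare orders. An order is polynomially bounded unless
the leading term of its exponential part is positive.\qed
\end{proof}

We close this section with conventions for the proof. Statements about a parameter $n$
are meant for all large $n$, and we often omit the argument $n$. We write
$f\lesssim g$ for $f=O(g)$, uniformly in all variables, and $f\asymp g$ for
$f\lesssim g\lesssim f$. For matrices these relations are entrywise, and $\Id$ is the
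identity matrix. In estimates, $C$ denotes a constant that may change from line to
line. We use three standard facts.
\begin{enumerate}
\item[(S1)] A semialgebraic function of $n$ has a Puiseux expansion over $\Alg$. So it
is zero or $cn^p(1+O(n^{-\delta}))$ with $p$ rational and $\delta>0$.
\item[(S2)] A semialgebraic function of $(t,n)$ is monotone in $t$ on each of boundedly
many intervals with semialgebraic ends. If it is positive and continuous in $t$ on a
compact interval with semialgebraic ends, it lies between $n^{-C}$ and $n^C$ there.
\item[(S3)] If semialgebraic data with a given first--order property exist, possibly
with real parameters, then they exist without parameters and can be found by
enumeration. This follows from Tarski's theorem.
\end{enumerate}

\section{An Operational Model Based on Spanning Forests}
\label{sec:forests}

By~\cite[Theorem~2]{KKMO}, $T_C(N)$ is the expected reward of a Markov chain, and it is
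infinite if the chain does not terminate almost surely. We describe this chain by a
terminal state $\dagger$ and \emph{configurations} $(q,x)$. The control state $q$ comes
from a finite set that is independent of $N$. It is either \emph{costly}, with reward
one, or \emph{silent}, with reward zero.

By adding silent states we ensure that each transition changes $x$ by at most one. An
assignment moves the counter to its target step by step. Now consider
$\Unif[e_1\ldots e_2]$. If both targets have the form $x+c$, this is a finite
distribution. Otherwise, say, $e_2$ does not depend on $x$. We move to $e_1$ and then
repeatedly stop with weight $1$ or increment with weight $e_2-x$. The latter is a term
once the residue of $N$ has been tested. Every transition probability is now a quotient
of weights, up to a finite case distinction by tests.

We use the following form of the matrix--tree theorem~\cite{Chaiken},
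\cite[Ch.~6]{FW}. Let $V$ be finite, and let $w(v,v')\ge0$ be edge weights for $v\in V$
and $v'\in V\cup\{\dagger\}$. Define the $V\times V$ matrix
$D_{vv'}=[v=v']\sum_{v''}w(v,v'')-w(v,v')$. A \emph{forest} selects at most one outgoing
edge at each vertex and contains no cycle or self--loop. Its weight is the product of
its edge weights. Let $W$ be the total weight of the forests that select an edge at
every vertex of $V$. Let $W_{sv}$ be the total weight of those that select an edge at
exactly the vertices of $V\setminus\{v\}$ and lead from $s$ to $v$. Then
\begin{equation}\label{eq:forest}
\det D=W,\qquad\text{and}\qquad (D^{-1})_{sv}=W_{sv}/W\quad\text{if }W>0.
\end{equation}

Let $V$ be the set of configurations reachable from the initial configuration $s$, and
let $w$ be the transition probabilities. Put $W_0=W$ and
$W_1=\sum_{v\text{ costly}}W_{sv}$. If $W_0=0$, some reachable configuration cannot
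reach $\dagger$, so $T_C(N)=\infty$. Otherwise $(D^{-1})_{sv}$ is the expected number of
visits to $v$, and
\begin{equation}\label{eq:quotient}
T_C(N)=W_1/W_0.
\end{equation}

\begin{lemma}[Transfer matrices]\label{lem:transfer}
For each of $W_0$ and $W_1$ one can compute a square matrix $B(x,N)$ such that the
quantity is a sum of fixed entries of $B(N,N)\cdots B(1,N)B(0,N)$. Up to a finite case
distinction by tests, the entries of $B$ are quotients of weights.
\end{lemma}
\begin{proof}
Encode a forest by a word with one letter for each $x=0,\dots,N$. The letter records the
set of transitions that have positive probability at counter value $x$, each given by
its control states and counter change. For each control state it also records a
selected transition, the mark ``root'', or the mark ``unused''. The weight of a letter
at position $x$ is zero if the recorded set is wrong. Otherwise it is the product of
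the probabilities of its selected transitions.

Reachability along recorded or along selected transitions is definable in monadic
second--order logic on such words. Hence so are the conditions that exactly the
unreachable configurations are unused and that the selected transitions form no cycle.
For $W_0$ we require in addition that there is no root. For $W_1$ we require exactly one
root, which is costly and is reached from $s$ along selected transitions. By B\"uchi's
theorem~\cite{Buchi} we can compute a deterministic automaton for either language. Let
$B(x,N)_{ij}$ be the total weight at position $x$ of the letters that lead from state
$j$ to state $i$.\qed
\end{proof}

\begin{definition}[Tame matrices]
A semialgebraic function $b(t,n)$, defined for $t$ in a compact real interval, is
\emph{tame} if it is identically zero, or if it is positive and continuously
differentiable in $t$ with $|\partial_t\log b|\lesssim1$. A matrix is tame if its
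entries are.
\end{definition}
Tame functions are closed under sums, products and quotients. They change by a bounded
factor when $t$ changes by a bounded amount. For integers $t_1\le t_2$ we write
$B[t_1,t_2)=B(t_2-1)\cdots B(t_1)$.

\begin{theorem}[Products of tame matrices]\label{thm:products}
Let $B$ be a tame $m\times m$ matrix on $0\le t\le X-1$, where $X=An+A_0$, the number
$A$ is a positive multiple of $(m!)^2$, and $A_0\in\mathbb Z$. Each entry of $B[0,X)$ is
zero for all large $n$ or is $\asymp E(n)$ for an order $E$. The case and the order can
be computed.
\end{theorem}
Sections~\ref{sec:positive} and~\ref{sec:general} prove this theorem. We first derive
the main result from it.

\begin{proof}[of Theorem~\ref{thm:main}]
Let $m$ bound the sizes of the two matrices of Lemma~\ref{lem:transfer}, and let $d$ be
a common multiple of the moduli in their tests. Each term that involves $x$ vanishes on
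a line $x=\xi N+c$. Let $0=\xi_0<\dots<\xi_k=1$ be rationals that include all such
slopes in $[0,1]$. Choose $\Lambda$ so that every $\xi_l\Lambda$ is a multiple of
$d(m!)^2$. Fix a residue $\nu$ and put $N=\Lambda n+\nu$.

For a large integer $K$, consider the real segment
$\xi_{l-1}\Lambda n+dK\le x\le\xi_l\Lambda n-dK-1$. On it every term has constant sign,
and every term that involves $x$ has absolute value at least one. So all weights are
tame there. Multiplying the matrices of $d$ consecutive positions removes the case
distinction on $x\bmod d$ and gives a single tame matrix. Theorem~\ref{thm:products}
applies to the product over the segment. Only a fixed number of positions lie outside
the segments. Their matrices are semialgebraic functions of $n$, and (S1) applies to
them.

Hence each of $W_0$ and $W_1$ is eventually zero or $\asymp$ a computable order in $n$.
Substituting $n=(N-\nu)/\Lambda$ turns an order in $n$ into an order in $N$, up to a
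constant factor, because all $\gamma_k\le1$ and $\log\Lambda$ is a period. The claim
follows from~\eqref{eq:quotient}.\qed
\end{proof}

\section{Products of Positive Matrices}
\label{sec:positive}

For a tame $m\times m$ matrix $B$ and a multiple $L$ of $m!$, let
\[
\tilde B(t)=B(Lt+L-1)\cdots B(Lt)
\]
be the \emph{grouped} matrix. It is tame, and $\tilde B(t)\asymp B(Lt)^L$. In this
section all entries of $B$ are positive, although they may be of very different
polynomial sizes. Let $\rho(t)$ be the Perron root of $\tilde B(t)$. It is tame, since it
is a simple eigenvalue and is monotone and homogeneous in the entries.

\begin{theorem}[Positive matrices]\label{thm:positive}
Let $B$ be tame with positive entries. Let $\theta_1(n)<\theta_2(n)$ be semialgebraic
points in the domain of $\tilde B$ with $\theta_2-\theta_1\to\infty$. One can compute a
matrix $E$ of simple orders such that
\[
\tilde B[t_1,t_2)\;\asymp\;E(n)\prod_{t_1\le t<t_2}\rho(t)
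\]
for all integers $t_1=\theta_1+O(1)$ and $t_2=\theta_2+O(1)$ for which the product is
defined. The matrix $E$ does not depend on the bounds $O(1)$.
\end{theorem}

We start with the usual normalization by the Perron vector. Let $r(t)$ be the positive
right eigenvector of $\tilde B(t)$ with sum one. Then
$P_{ij}=\tilde B_{ij}r_j/(\rho r_i)$ is a stochastic matrix. Both $r$ and $P$ are
semialgebraic and continuously differentiable in $t$, but they need not be tame. Let
$y(t)$ be a fixed column of $\tilde B[t_1,t)/\prod_{t_1\le s<t}\rho(s)$, and let
$u_i=y_i/r_i$. Then
\begin{equation}\label{eq:u}
r_i(t+1)\,u_i(t+1)=r_i(t)\,\bigl(P(t)u(t)\bigr)_i .
\end{equation}
We have to determine $y(t_2)$ up to a constant factor.

\subsection{Ranges and Stretches}

We shall choose finitely many semialgebraic \emph{special points} in
$[\theta_1,\theta_2]$, including both ends. Let $\ell(t)$ be the distance from $t$ to the
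nearest one. A gap between consecutive special points has bounded length or has length
$\asymp n^\gamma$ with $\gamma>0$. In the second case we equip each half of the gap with
rational \emph{breakpoints} $0=\gamma_0<\dots<\gamma_k=\gamma$. For consecutive
breakpoints $\alpha<\beta$ put
\[
Z=(\beta-\alpha)\log n,\qquad
z=\begin{cases}\log(\ell/n^\alpha)&\text{in a left half,}\\ \log(n^\beta/\ell)&\text{in a right half.}\end{cases}
\]
Thus $dz/dt=1/\ell$. The corresponding \emph{range} is the part of the half where
$z_0\le z\le Z-z_0$. The \emph{margin} $z_0$ is a large constant, chosen separately for
each range and after all its other constants. Errors on a range are measured by
\[
\eta(z)=e^{-\delta z}+e^{-\delta(Z-z)}
\]
for a small rational $\delta\in(0,1]$. We have $1/\ell\le\eta$ and
$\int_0^Z\eta\le2/\delta$. Enlarging the margin makes $\eta$ as small as we like on the
range.

A \emph{monomial} is a function $n^pe^{qz}$ with rational $p,q$. Its logarithm is affine
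in $z$. So a monomial that is bounded on the range is at most $1$ on $[0,Z]$, and it is
either identically $1$ or $O(\eta)$, provided that $\delta$ is small. A function $f$ is
\emph{regular} on the range if
\[
f=c\,n^pe^{qz}\,(1+O(\eta))\qquad\text{and}\qquad \partial_z\log f=q+O(\eta)
\]
for a monomial and a positive $c\in\Alg$. Adding breakpoints preserves regularity.

\begin{lemma}[Choice of ranges]\label{lem:prep}
Given finitely many positive semialgebraic functions $f$ on $[\theta_1,\theta_2]$ that
are continuously differentiable in $t$, one can compute special points and breakpoints
such that each $f$ satisfies $|\partial_t\log f|\lesssim1/\ell$ and is regular on every
range.
\end{lemma}
\begin{proof}
By the preparation theorem; see Appendix~\ref{app:prep}.\qed
\end{proof}

We apply the lemma to the entries of $r$ and $P$, and round the ends of the ranges
inwards to integers. The rest of $[t_1,t_2]$ consists of finitely many \emph{stretches}.
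A \emph{short} stretch has bounded length and lies at bounded distance from a special
point. On a \emph{long} stretch we have $\ell\asymp n^\gamma$ for some $\gamma>0$, and
its length is $O(\ell)$. The first and the last piece of $[t_1,t_2]$ are short
stretches.

\subsection{A Proof Rule Based on Resolvents}

For a rational constant $\kappa\ge1$ define
\[
G(t)=G_\kappa(t)=\bigl(\kappa\Id+\ell(t)(\Id-P(t))\bigr)^{-1}.
\]
The matrix $\kappa G$ describes the chain $P(t)$ after a geometric number of steps with
mean $\ell/\kappa$. For a positive function $f$ let
\[
\Delta f(t)=\ell(t)\Bigl(\frac{f(t+1)}{f(t)}-1\Bigr),\qquad\text{so that}\qquad
\Delta(fg)=\Delta f+\Delta g+\frac{\Delta f\,\Delta g}{\ell}.
\]
If $f$ is regular with monomial $n^pe^{qz}$, then $\Delta f=q+O(\eta)$.

\begin{lemma}[Properties of the resolvent]\label{lem:resolvent}
The following hold wherever $\ell\ge2$.
\begin{enumerate}
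\item[(a)] The rows of $G$ sum to $1/\kappa$. Moreover $0<G_{ij}\le G_{jj}$ and
$G_{ij}G_{jk}\le G_{jj}G_{ik}$.
\item[(b)] $G_\kappa\asymp G_1$. We have $|\partial_t\log G_{ij}|\le C_0/\ell$ almost
everywhere and $|\Delta(r_iG_{ij})|\le C_0$, for a constant $C_0$ that does not depend
on $\kappa$.
\item[(c)] Where $\ell$ is bounded, $\Id\lesssim G\lesssim\sum_{k<m}P^k$.
\item[(d)] After adding breakpoints, every $G_{ij}$ is regular on every range, with a
monomial $\eps_{ij}$ that does not depend on $\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $(\kappa+\ell)G$ counts expected visits in the chain $P$ killed with
probability $\kappa/(\kappa+\ell)$ per step. If $F_{ij}$ is the probability of hitting
$j$ from $i$, then $G_{ij}=F_{ij}G_{jj}$ and $G_{ik}\ge F_{ij}G_{jk}$. This gives (a).

Apply~\eqref{eq:forest} with weight $\ell P_{ij}$ on the edge $(i,j)$ and weight $\kappa$
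on $(i,\dagger)$. Then $G_{ij}$ is a quotient of two sums of forest weights. Each forest
weight is a power of $\kappa$ times at most $m$ factors $\ell P_{i'j'}$. The logarithmic
derivative of a sum of positive functions is an average of their logarithmic
derivatives, so (b) follows. Every forest in the numerator contains a path from $i$ to
$j$, and the denominator is at least $\kappa^m$. Together with
$G_{ii}\ge1/(\kappa+\ell)$ this gives (c). For (d), add breakpoints wherever the
monomials of two forests cross. In each sum one monomial is then the largest on the
whole range, and every other monomial is equal to it or smaller by a factor
$O(\eta)$.\qed
\end{proof}

\begin{definition}[Upper and lower invariants]
Let $g(t)$ be a vector on an interval of integers, with each component positive or
identically zero. Its \emph{defect} is
\[
d_i=g_i-\sum_{j:\,g_j>0}G_{ij}\,g_j\,\bigl(\kappa-\Delta(r_iG_{ij}g_j)\bigr).
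\]
We call $g$ an \emph{upper invariant} if all $d_i\ge0$ throughout the interval, and a
\emph{lower invariant} if all $d_i\le0$.
\end{definition}
We refer to the factors $\kappa-\Delta(r_iG_{ij}g_j)$ as the \emph{brackets}.

\begin{lemma}[Bounds from invariants]\label{lem:rule}
If $g$ is an upper invariant and $u\lesssim Gg$ at the left end of the interval, then
$u\lesssim Gg$ on the whole interval. The same holds with $\gtrsim$ for lower
invariants.
\end{lemma}
\begin{proof}
Put $w=Gg$. From $\ell PG=(\kappa+\ell)G-\Id$ we obtain
\[
\ell(t)\Bigl(\frac{r_i(t+1)}{r_i(t)}\,w_i(t+1)-\bigl(P(t)w(t)\bigr)_i\Bigr)=d_i(t).
\]
Compare this with~\eqref{eq:u} and use induction on $t$.\qed
\end{proof}

Call a vector $U$ \emph{balanced} at $t$ if $G(t)U\asymp U$. By
Lemma~\ref{lem:resolvent}(b), this does not depend on $\kappa$. We prove
Theorem~\ref{thm:positive} by passing through the pieces from left to right and
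establishing the following at the right end of each.
\begin{quote}
$(*)$\quad $y$ is $\asymp$ a computable vector of simple orders that does not depend on
the margins. Unless the end is $t_2$, the vector $u$ is balanced there.
\end{quote}
At the ends of a range each $r_i$ is $\asymp$ a power of $n$. So the orders of $y$ and
of $u$ determine each other there.

\subsection{Crossing a Stretch}

\paragraph{Short stretches.}
Let $\theta$ be a special point at bounded distance. On the stretch,
$\tilde B(t)/\rho(t)\asymp R$ for $R=\tilde B(\theta)/\rho(\theta)$. By (S1),
$B(L\theta)_{ij}\asymp n^{M_{ij}}$ for a rational matrix $M$. The exponents in a fixed
power of $B(L\theta)$ are given by the corresponding max--plus power of $M$. Let $\mu$ be
the largest mean weight of a cycle of $M$, so that $\rho(\theta)\asymp n^{L\mu}$. The
cyclicity theorem of max--plus algebra~\cite[Sect.~3.7]{BCOQ} states that
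$M^{\otimes(k+\sigma)}=\sigma\mu+M^{\otimes k}$ for all large $k$ and some $\sigma$
dividing $m!$. Hence $R^{k_0+1}\asymp R^{k_0}$ for some $k_0\ge1$, which we find by
search.

Choose the adjacent margins so large that the stretch has at least $k_0$ steps. Crossing
it multiplies $y$ by a matrix $\asymp R^{k_0}$, whatever the exact number of steps. At
the right end we thus have $Ry\asymp y$, that is, $Pu\asymp u$. By
Lemma~\ref{lem:resolvent}(c), $u$ is balanced. This proves $(*)$, also for the first
piece, where $y(t_1)$ is a unit vector.

\paragraph{Long stretches.}
Here $r$ and $G$ vary by bounded factors. Suppose that $u\asymp U$ at the left end, with
$U$ balanced. For a large constant $M$ put $g^\pm(t)=U\prod_s(1\pm M/\ell(s))$, where
$s$ runs from the left end to $t-1$. Then $g^\pm\asymp U$ and $\Delta g_j^\pm=\pm M$.
Since $\ell\to\infty$, the brackets of $g^+$ are negative, so $g^+$ is an upper
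invariant. The brackets of $g^-$ are at least $M-C_0$. Since $U\lesssim GU$, the vector
$g^-$ is a lower invariant for large $M$. Lemma~\ref{lem:rule} gives
$u\asymp GU\asymp U$ on the whole stretch, which proves $(*)$.

\subsection{Crossing a Range}

A range has length $\asymp\log n$ in the variable $z$, so we cannot afford to lose a
constant factor per unit of $z$. We compare $u$ with a system of differential equations.
Its diagonal has to be known exactly, but its other coefficients matter only up to
constant factors.

\begin{lemma}[The reduced system]\label{lem:model}
Let $I,J$ range over a finite set and let $a_I\in\Alg$. For $I\ne J$ let $\eps_{IJ}$ be a
monomial that is at most $1$ on $[0,Z]$. Assume that the pairs with $\eps_{IJ}\equiv1$
form an acyclic graph. For a constant $K>0$ consider
\begin{equation}\label{eq:model}
f_I'(z)=a_If_I(z)+K\sum_{J\ne I}\eps_{IJ}(z)f_J(z).
\end{equation}
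Every entry of the matrix that maps $f(0)$ to $f(Z)$ is $\asymp$ a computable simple
order that does not depend on $K$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:model}.\qed
\end{proof}

Suppose that $u\asymp U$ at the left end of the range, where $U$ is a balanced vector of
simple orders. Then
\begin{equation}\label{eq:balanced}
\eps(0)\,U\asymp U.
\end{equation}
This is a relation between simple orders, so its constants do not depend on the margin.
By Lemma~\ref{lem:resolvent}(a), the monomials satisfy
\begin{equation}\label{eq:eps}
\eps_{ij}\le\eps_{jj}\le1\qquad\text{and}\qquad
\eps_{ij}\,\eps_{jk}\le\eps_{jj}\,\eps_{ik}\qquad\text{on }[0,Z].
\end{equation}

\paragraph{Slow and fast indices.}
Call $j$ \emph{slow} if $\eps_{jj}\equiv1$. Otherwise $j$ is \emph{fast}, and
$\eps_{jj}=O(\eta)$. A slow index exists because the rows of $G$ sum to $1/\kappa$.
By~\eqref{eq:eps}, the relation $\eps_{ij}\equiv1$ is a preorder on the slow indices. Let
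$I,J,\dots$ be its equivalence classes. For $i\in I$ and $j\in J$ the monomial
$\eps_{ij}$ depends only on the classes, and we call it $\eps_{IJ}$. These monomials
satisfy the assumptions of Lemma~\ref{lem:model}. By~\eqref{eq:balanced}, the $U_i$
within a class agree up to constant factors.

\paragraph{The exponent of a class.}
By regularity, $\Delta r_i=v_i+O(\eta)$ with $v_i$ rational, and
$G_\kappa=\bar G_\kappa+O(\eta)$ for a computable matrix $\bar G_\kappa$ over $\Alg$. The
entry $(i,j)$ of $\bar G_\kappa$ is positive if $\eps_{ij}\equiv1$ and zero otherwise. The
resolvent identity $G_{\kappa_0}=G_\kappa+(\kappa-\kappa_0)G_\kappa G_{\kappa_0}$ passes to
the limit, as we see by taking $z=Z/2$. Since the limits are block triangular, it also
holds for their diagonal blocks $\bar G^I_\kappa$.

Let $\bar v=\max_i|v_i|$ and $\kappa_0=2\bar v+1$. For $a\le\bar v$ the matrix
$\bar G^I_{\kappa_0}\operatorname{diag}(\kappa_0-v_i-a)$ is positive. Its Perron root is
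strictly decreasing in $a$, is at most $1$ at $a=\bar v$, and tends to infinity as
$a\to-\infty$. So it equals $1$ for exactly one $a=a_I$, which is algebraic and
computable. Let $(\phi_i)_{i\in I}$ be a positive eigenvector for this value. The
resolvent identity then gives, for every $\kappa\ge\kappa_0$,
\begin{equation}\label{eq:eigen}
\bar G^I_\kappa\,h=\phi,\qquad\text{where}\qquad h_i=(\kappa-v_i-a_I)\,\phi_i>0.
\end{equation}

\paragraph{Growth of the reduced system.}
Let $f$ solve~\eqref{eq:model} with $f_I(0)=U_i$ for some $i\in I$. Put
$s_I=\sum_{J\ne I}\eps_{IJ}f_J$ and $S_I=s_I/f_I$. By~\eqref{eq:eps},
$|s_I'|\le Cs_I+mK(s_I+f_I)$. Therefore $\sigma=KS_I$ satisfies
\[
\sigma'=Ks_I'/f_I-\sigma(a_I+\sigma)\;\le\;C(1+K)\,\sigma+mK^2-\sigma^2 .
\]
Also $\sigma(0)\le CK$ by~\eqref{eq:balanced}. It follows that $KS_I\le C_1(1+K)$ on
$[0,Z]$, where $C_1$ depends on neither $K$ nor $\kappa$. Then $\sigma'$ is bounded too,
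and so $\Delta f_I=a_I+KS_I+O(\eta)$. We now fix
$\kappa\ge\max\{\kappa_0,\;C_0+\bar v+2C_1+2\}$.

\paragraph{The common part of both invariants.}
For a real constant $\lambda$ let $\chi(z)=\exp(\lambda\int_0^z\eta)$, so that
$\chi\asymp1$. The margin will ensure $|\lambda|\eta\le1$. For slow $i\in I$ we set
\[
g_i=\chi\,h_i\,f_I .
\]
For $i,j\in I$ we then have
$\Delta(r_iG_{ij}g_j)=v_i+a_I+KS_I+\lambda\eta+O(\eta)$. With~\eqref{eq:eigen} this
yields
\begin{equation}\label{eq:own}
g_i-\sum_{j\in I}G_{ij}g_j\bigl(\kappa-\Delta(r_iG_{ij}g_j)\bigr)
=\chi f_I\bigl(\phi_i(KS_I+\lambda\eta)+O(\eta)\bigr).
\end{equation}
The constant in $O(\eta)$ depends on $K$ but not on $\lambda$.

\paragraph{The lower invariant.}
Let $K\le1$ and $\lambda<0$, and put $g_i=0$ for fast $i$. By the choice of $\kappa$, all
brackets are at least $1$ once the margin is large. So $d_i\le0$ for fast $i$. For slow
$i\in I$, the indices $j\notin I$ contribute at most $-c\chi s_I$ to $d_i$, where $c>0$
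does not depend on $K$ or $\lambda$. By~\eqref{eq:own},
\[
d_i\le\chi f_I\bigl((\phi_iK-c)S_I+(\phi_i\lambda+C)\eta\bigr).
\]
This is non--positive if we choose first $K$ small and then $-\lambda$ large.

\paragraph{The upper invariant.}
Let $\lambda>0$. Put $\hat f_j=f_J$ for slow $j\in J$, and $\hat f_k=e^{-Mz}U_k$ for fast
$k$. We choose the constant $M$ so large that, for all fast $k$,
\begin{align}
\eps_{ik}\hat f_k&\lesssim f_I\quad\text{on }[0,Z] &&\text{for all slow }i\in I,\label{eq:M1}\\
\hat f_k(Z)&\lesssim\eps_{ij}(Z)f_J(Z) &&\text{for all $i$ and all slow }j\in J.\label{eq:M2}
\end{align}
This is possible, uniformly in $K$, because $\eps_{ik}(0)U_k\lesssim U_i$, because
$f_I(z)\gtrsim e^{a_Iz}U_i$ for $i\in I$, and because every $\eps_{ij}$ is at least
$n^{-C}$. For fast $i$ we set
\[
g_i=\chi\,H\,(\eps\hat f)_i
\]
with a further constant $H$. The margin will ensure $H\eta\le1$.

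The logarithmic derivatives in $z$ of all $g_j$ are bounded from below independently of
$H$, $K$ and $\lambda$. So the brackets are bounded from above independently of these
constants. For every $i$, inequality~\eqref{eq:eps} gives
\begin{equation}\label{eq:sums}
\sum_{j\text{ slow}}G_{ij}g_j\le C\chi\,(\eps\hat f)_i,\qquad
\sum_{j\text{ fast}}G_{ij}g_j\le C\chi\,H\eta\,(\eps\hat f)_i .
\end{equation}
For fast $i$ we get $d_i\ge\chi(\eps\hat f)_i(H-C)$, and we fix $H$ so that this is
non--negative. For slow $i\in I$ we have $(\eps\hat f)_i\lesssim f_I+s_I$
by~\eqref{eq:M1}. The indices $j\notin I$ thus contribute at least
$-C\chi(s_I+H\eta f_I)$ to $d_i$. By~\eqref{eq:own},
\[
d_i\ge\chi f_I\bigl((\phi_iK-C)S_I+(\phi_i\lambda-C')\eta\bigr),
\]
where $C$ depends on neither $K$ nor $\lambda$, and $C'$ does not depend on $\lambda$.
This is non--negative if we choose first $K$ and then $\lambda$ large. Finally we fix a
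margin that is large enough for both invariants.

\paragraph{The two ends of the range.}
At the left end, the lower invariant satisfies $g\lesssim U$, and the upper one
satisfies $g\asymp U$ by~\eqref{eq:balanced}. Since $GU\asymp U\asymp u$ there,
Lemma~\ref{lem:rule} applies to both. At the right end, both satisfy $Gg\asymp U'$ with
\[
U_i'=\sum_J\sum_{j\in J}\eps_{ij}(Z)f_J(Z).
\]
For the upper invariant this follows from~\eqref{eq:sums} and~\eqref{eq:M2}. The two
invariants use different values of $K$, but by Lemma~\ref{lem:model} the resulting
vectors $U'$ have the same computable simple orders. Hence $u\asymp U'$ at the right
end. By~\eqref{eq:eps} we have $\eps(Z)U'\lesssim U'$. The reverse inequality holds
because $U_j'\ge f_J(Z)$ for $j\in J$. So $U'$ is balanced. This proves $(*)$ and
completes the proof of Theorem~\ref{thm:positive}.\qed

\section{Products of Arbitrary Tame Matrices}
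\label{sec:general}

It remains to evaluate the product of the Perron roots and to allow zero entries.

\begin{lemma}[Scalar products]\label{lem:scalar}
Let $\rho$ be positive and tame on an interval within $[0,O(n)]$, and let
$\theta_1<\theta_2$ be semialgebraic points of that interval with
$\theta_2-\theta_1\to\infty$. One can compute an order $E$ and rationals $p_1,p_2$ such
that
\[
\prod_{t_1\le t<t_2}\rho(t)\;\asymp\;E(n)\;n^{p_1(t_1-\theta_1)+p_2(t_2-\theta_2)}
\]
for all integers $t_1=\theta_1+O(1)$ and $t_2=\theta_2+O(1)$ for which the product is
defined.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:scalar}.\qed
\end{proof}

Zero entries cannot simply be replaced by $n^{-M}$, since this may change the product by
an exponential factor. The replacement does become harmless after we cut the product at
suitable points and discard irrelevant indices.

\begin{proof}[of Theorem~\ref{thm:products}]
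Let $L=m!$. We split off fewer than $L^2$ factors, which are covered by (S1), so that
$X=L^2Y$ for an integer $Y$ that is affine in $n$. Then we replace $B$ by $\tilde B$ and
call the result $B$ again. There are now $LY$ factors. The graph of $B$ has an edge from
$j$ to $i$ if $B_{ij}\ne0$. Owing to the grouping, every index on a cycle has a
self--loop. A \emph{block} is a strongly connected component that contains a cycle. Let
$B_K$ be the submatrix of block $K$, and $\rho_K$ its Perron root.

\paragraph{A rough estimate.}
For all $s\le s'$, the row sums of $B_K[s,s')$ are within a factor $n^C$ of
$\prod_{s\le t<s'}\rho_K(t)$. To see this, let $r(t)$ be the normalized Perron vector of
$B_K(t)$, and let $\delta_t=\max_i|\log r_i(t+1)-\log r_i(t)|$. Then $B_K(t)r(t)$ is
within a factor $e^{\delta_t}$ of $\rho_K(t)r(t+1)$. By (S2), the entries of $r$ are at
least $n^{-C}$ and $\sum_t\delta_t=O(\log n)$. The estimate follows, with a computable
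$C$.

\paragraph{Cutting the product.}
The ordering of the numbers $\rho_K(t)$ changes only at finitely many semialgebraic
points. We can therefore choose semialgebraic $0=\theta_0<\dots<\theta_k=Y-1$ with
$\theta_l-\theta_{l-1}\to\infty$ such that the ordering is constant between
$L\theta_{l-1}$ and $L\theta_l$, except at bounded distance from these ends. Let $t_0=0$
and $t_k=Y$, and let the other $t_l$ be integers with $|t_l-\theta_l|\le2$.

Consider the entry $(i,j)$ of $B[Lt_{l-1},Lt_l)$. It does not change if we delete all
indices that lie on no walk from $j$ to $i$. If no block remains, the entry is zero.
Otherwise let $\rho_*$ be the root of a remaining block that is maximal in the ordering,
and put $R(s,s')=\prod_{s\le t<s'}\rho_*(t)$. On every subinterval, all entries of
$B[s,s')$ are at most $n^CR(s,s')$. Indeed, a walk makes at most $m$ steps that are not
inside a block, there are polynomially many ways to place these steps, and the rough
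estimate applies between them. Conversely, the entry $(i,j)$ over the whole interval is
at least $n^{-C}R(Lt_{l-1},Lt_l)$. For this, use the self--loops to reach any index of
the maximal block from $j$ in exactly $m$ steps, and to reach $i$ from any such index in
exactly $m$ steps. In between, stay in the block.

Now add $n^{-M}$ to all entries of the remaining submatrix and expand the product. The
terms that use the added matrix $h\ge1$ times sum to at most
$n^{C}n^{h(C-M)}R(Lt_{l-1},Lt_l)$. For a computable $M$, all these terms together are
smaller than the entry $(i,j)$. So we may apply Theorem~\ref{thm:positive} and
Lemma~\ref{lem:scalar} to the new, positive matrix. The entry is thus
\[
\asymp E(n)\;n^{p(t_{l-1}-\theta_{l-1})+p'(t_l-\theta_l)}
\]
for a computable order $E$ and computable rationals $p,p'$, none of which depends on the
choice of the integers $t_l$.

\paragraph{Removing the rounding.}
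Multiply the $k$ partial products. The differences $t_0-\theta_0$ and $t_k-\theta_k$ are
constant. So each entry $W$ of the full product is zero or is $\asymp$ a finite sum of
terms
\[
E(n)\prod_{0<l<k}n^{p_l(t_l-\theta_l)} .
\]
Take $t_l=\lfloor\theta_l\rfloor$, and consider a term with some $p_l\ne0$. Moving $t_l$
by one in the suitable direction multiplies this term by $n^{|p_l|}$, but it does not
change $W$. Hence the term is $o(W)$. It follows that $W$ is $\asymp$ the sum of the
terms in which all $p_l$ vanish. This is a computable sum of orders.\qed
\end{proof}

\section{Case Studies}
\label{sec:cases}

We return to the two case studies of~\cite{KKMO}, and then show that
Theorem~\ref{thm:main} is sharp in two respects.

\subsection{Coupon Collector and Random Walk}

For $C_{\mathit{cp}}$, merge each loop iteration into one step, and let $p=(N-x)/N$.
Self--loops cannot be selected, so $W_0$ consists of a single forest. A forest in $W_1$
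omits one of its edges. Hence $(W_0,W_1)$ is the first column of the product of the
matrices $\left(\begin{smallmatrix}p&0\\1&p\end{smallmatrix}\right)$ over $x<N$, and
\[
W_0=N!/N^N\asymp e^{-N}N^{1/2},\qquad W_1\asymp e^{-N}N^{3/2}\log N .
\]
The quotient is $N\log N$. In the general procedure, the logarithm comes from two
classes in~\eqref{eq:model} with equal exponents and a coupling that does not depend
on~$z$.

The random walk of~\cite{KKMO} has an unbounded counter and no parameter. Such programs
can be handled by truncation.

\begin{corollary}[Unbounded counters]
Let $C$ be a counter program that does not mention $N$. It is decidable whether its
expected run--time from the initial state is finite when the counter ranges over all
natural numbers.
\end{corollary}
\begin{proof}
With the bound $N$, each run is cut off when it is about to exceed the bound. By
monotone convergence, $T_C(N)$ increases to the expected run--time in question. So we
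only have to decide whether $T_C=O(1)$.\qed
\end{proof}
For the symmetric walk started at $10$ we have $T_C(N)=\Theta(N)$. This recovers its
infinite expected run--time without a user--supplied invariant.

\subsection{Attainable Orders}

A non--zero expected run--time is at least one. So a polynomially bounded order in
Theorem~\ref{thm:main} is $N^a\log^bN$ with $a>0$, or with $a=0$ and $b\ge0$. All of
these occur.

\begin{theorem}[Polynomial run--times]\label{thm:spectrum}
Let $a\in\Alg$ and $b\in\mathbb Z$, where $a>0$, or $a=0$ and $b\ge0$. There is a counter
program with $T_C(N)=\Theta(N^a\log^bN)$.
\end{theorem}
\begin{proof}
Let $A$ be an irreducible non--negative rational matrix with Perron root $\alpha$. Let
$k$ be an integer above all its row sums, and let $b'\ge0$ be an integer. A \emph{trial}
lets $x$ run from $k+1$ to $N$. At each step a flag moves according to the substochastic
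matrix $\Id+(A-k\Id)/x$ and is marked dead with the missing probability. Using the Perron
vector, we see that it survives with probability
$\asymp\prod_x(1+(\alpha-k)/x)\asymp N^{\alpha-k}$. A second flag counts, up to $b'+1$,
how often an independent guard $\flip(1/x)$ holds. The count is exactly $b'$ with
probability $\asymp N^{-1}\log^{b'}N$. The trial succeeds if both events occur, and it
always takes time $\Theta(N)$.

Take two trials with the same $k$, with data $(\alpha_1,b_1)$ and $(\alpha_2,b_2)$, and
with success probabilities $p_1$ and $p_2$. Our program runs the first trial with
probability $1/N$ and otherwise stops. If that trial succeeds, it repeats the second one
until it succeeds. The expected run--time is
\[
\asymp1+\tfrac1N\bigl(N+p_1N/p_2\bigr)\asymp1+N^{\alpha_1-\alpha_2}\log^{b_1-b_2}N .
\]

It remains to write $a=\alpha_1-\alpha_2$. By Lind's theorem~\cite{Lind}, every real
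algebraic integer $\ge1$ that exceeds the absolute values of its other conjugates is the
Perron root of a primitive non--negative integer matrix. The field $\mathbb Q(a)$ is
generated by an algebraic integer $\pi>1$ whose other conjugates have absolute value
below one~\cite[Ch.~1]{Salem}. Choose an integer $d\ge1$ such that $da$ is an algebraic
integer. For large $j$, Lind's theorem applies to $\pi^j+da$ and to $\pi^j$. Divide the
two matrices by $d$.\qed
\end{proof}

\begin{example}[A fractional power in the exponent]
Let a flag start in its first value and move for $N$ steps according to
$\frac12\left(\begin{smallmatrix}1&1\\1/N&1\end{smallmatrix}\right)$. With the missing
probability, restart from the beginning. An attempt takes constant expected time. The
eigenvalues are $(1\pm N^{-1/2})/2$, and diagonalizing shows that an attempt succeeds
with probability $\asymp2^{-N}e^{\sqrt N}\sqrt N$. The expected run--time is therefore
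$\Theta(2^Ne^{-\sqrt N}/\sqrt N)$.\hfill$\triangle$
\end{example}

\subsection{Two Counters}

\begin{theorem}[Undecidability]\label{thm:two}
For programs with two counters ranging over $0,\dots,N$, no algorithm distinguishes
expected run--time $\Theta(1)$ from expected run--time $\Theta(N)$.
\end{theorem}
\begin{proof}
Simulate a two--counter machine from empty counters. Before each step, halt with
probability $1/2$. If the machine stops, count from $0$ to $N$. The expected run--time is
$\Theta(N)$ if the machine stops, and $\Theta(1)$ otherwise. Whether it stops is
undecidable~\cite{Minsky}.\qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For probabilistic programs with one counter, one size parameter and no
non--determinism, the order of magnitude of the expected run--time has a closed form on
residue classes of the parameter, and this form can be computed. We have also determined
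exactly which polynomial orders occur. Behind both results is a theorem on products of
non--negative matrices that does not refer to programs.

We give no complexity bound. The procedure uses automata for logical formulas,
quantifier elimination and equality of periods, and it is not meant to be run as it
stands. Demonic choice also remains open. An optimal scheduler may depend on the counter
and on $N$, so the resulting chain need not be described by tame matrices.

\begin{thebibliography}{99}

\bibitem{Ajdarow}
Ajdar\'ow, M.: Polynomial VASS MDPs. arXiv:2611.04082 (2026)

\bibitem{AK}
Ajdar\'ow, M., Ku\v{c}era, A.: Asymptotic complexity estimates for probabilistic
programs and their VASS abstractions. In: CONCUR (2023)

\bibitem{AM}
Assaf, M., Meerson, B.: WKB theory of large deviations in stochastic populations.
J. Phys. A 50, 263001 (2017)

\bibitem{BCOQ}
Baccelli, F., Cohen, G., Olsder, G.J., Quadrat, J.P.: Synchronization and Linearity.
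Wiley (1992)

\bibitem{BT}
Birkhoff, G.D., Trjitzinsky, W.J.: Analytic theory of singular difference equations.
Acta Math. 60, 1--89 (1933)

\bibitem{BEK}
Blondin, M., Esparza, J., Ku\v{c}era, A.: Automatic analysis of expected termination
time for population protocols. In: CONCUR (2018)

\bibitem{BCP}
Boreale, M., Collodi, L., Pompa Di Gregorio, A.: On the algebraic analysis of runtime
distribution of probabilistic programs. arXiv:2607.01856 (2026)

\bibitem{BKK}
Br\'azdil, T., Kiefer, S., Ku\v{c}era, A.: Efficient analysis of probabilistic programs
with an unbounded counter. J. ACM 61(6) (2014)

\bibitem{Buchi}
B\"uchi, J.R.: Weak second-order arithmetic and finite automata. Z. Math. Logik
Grundlagen Math. 6, 66--92 (1960)

\bibitem{Chaiken}
Chaiken, S.: A combinatorial proof of the all minors matrix tree theorem. SIAM J.
Algebraic Discrete Methods 3(3), 319--329 (1982)

\bibitem{CFM}
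Chatterjee, K., Fu, H., Murhekar, A.: Automated recurrence analysis for almost-linear
expected-runtime bounds. In: CAV (2017)

\bibitem{CLR}
Comte, G., Lion, J.M., Rolin, J.P.: Nature log-analytique du volume des
sous-analytiques. Illinois J. Math. 44(4), 884--888 (2000)

\bibitem{EK}
Ethier, S.N., Kurtz, T.G.: Markov Processes: Characterization and Convergence. Wiley
(1986)

\bibitem{FHY}
Finkel, A., Haddad, S., Ye, L.: About decisiveness of dynamic probabilistic models.
In: CONCUR (2023)

\bibitem{FM}
Fischer, E., Makowsky, J.A.: Linear recurrence relations for graph polynomials. In:
Pillars of Computer Science. LNCS, vol. 4800. Springer (2008)

\bibitem{FW}
Freidlin, M.I., Wentzell, A.D.: Random Perturbations of Dynamical Systems. Springer
(1984)

\bibitem{GGH}
Giesl, J., Giesl, P., Hark, M.: Computing expected runtimes for constant probability
programs. In: CADE (2019)

\bibitem{HW}
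Huber, A., W\"ustholz, G.: Transcendence and Linear Relations of 1-Periods. Cambridge
University Press (2022)

\bibitem{KK}
Kaminski, B.L., Katoen, J.P.: On the hardness of almost-sure termination. In: MFCS.
LNCS, vol. 9234, pp. 307--318. Springer (2015)

\bibitem{KKMO}
Kaminski, B.L., Katoen, J.P., Matheja, C., Olmedo, F.: Weakest precondition reasoning
for expected run-times of probabilistic programs. In: ESOP (2016), arXiv:1601.01001

\bibitem{Lind}
Lind, D.A.: The entropies of topological Markov shifts and a related class of algebraic
integers. Ergodic Theory Dynam. Systems 4(2), 283--300 (1984)

\bibitem{LR}
Lion, J.M., Rolin, J.P.: Th\'eor\`eme de pr\'eparation pour les fonctions
logarithmico-exponentielles. Ann. Inst. Fourier 47(3), 859--884 (1997)

\bibitem{Miller}
Miller, D.J.: A preparation theorem for Weierstrass systems. Trans. Amer. Math. Soc.
358(10), 4395--4439 (2006)

\bibitem{Minsky}
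Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice Hall (1967)

\bibitem{Nielson}
Nielson, H.R.: A Hoare-like proof system for analysing the computation time of
programs. Sci. Comput. Program. 9(2), 107--136 (1987)

\bibitem{Salem}
Salem, R.: Algebraic Numbers and Fourier Analysis. Heath (1963)

\bibitem{SOW}
Sert\"oz, E.C., Ouaknine, J., Worrell, J.: Computing transcendence and linear relations
of 1-periods. arXiv:2505.20397 (2025)

\end{thebibliography}

\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:prep}}
\label{app:prep}

We use the preparation theorem of Lion and Rolin~\cite{LR} in its semialgebraic form,
which is Miller's theorem~\cite{Miller} for the Weierstrass system of algebraic power
series. It states the following. For large $n$, the domain of a semialgebraic function
$f(t,n)$ splits into finitely many graphs of functions of $n$, called \emph{walls}, and
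open \emph{cylinders} between them. On each cylinder,
\begin{equation}\label{eq:prep}
f=A(n)\,|t-\theta(n)|^q\;V(\psi_1,\dots,\psi_k),\qquad \psi_i=A_i(n)\,|t-\theta(n)|^{q_i}.
\end{equation}
The exponents are rational, all functions are semialgebraic, and the \emph{centre}
$\theta$ lies outside the cylinder. The map $\psi$ is bounded, and $V$ is positive and
analytic on a neighborhood of the closure of its image.

Prepare each given $f$, and add walls so that $\partial_t\log f$ is monotone and of
constant sign on each cylinder. As special points take $\theta_1$, $\theta_2$, and all
walls and centres between them. If $\ell=\ell(t)>0$, the interval $[t-\ell/2,t+\ell/2]$
lies in one cylinder, and the distance to its centre varies on this interval by a factor
of at most $3$. By~\eqref{eq:prep}, $\log f$ varies by $O(1)$ there. On one half of the
interval, $|\partial_t\log f|$ is at least its value at $t$. Hence
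$|\partial_t\log f|\lesssim1/\ell$.

Now fix one half of an unbounded gap, and use $\ell$ as the coordinate. Prepare each $f$
and each $\ell\,\partial_\ell\log f$ as functions of $(\ell,n)$. By (S1), every non--zero
wall or centre has absolute value $\asymp$ a power of $n$. Take those exponents that lie
between $0$ and the exponent of the gap as breakpoints. A range with a large margin then
lies in a single cylinder of each preparation. The distance to the centre $\theta$ is
$\ell(1+O(\eta))$ or $|\theta|(1+O(\eta))$ on the range. For small $\delta$, the error
terms in (S1) are $O(\eta)$ as well. So every $\psi_i$ is a constant times a monomial
times $1+O(\eta)$. Being bounded, it is a constant plus $O(\eta)$. Therefore $V(\psi)$ is
a positive constant plus $O(\eta)$.

It follows that $f=cn^pe^{qz}(1+O(\eta))$, and $c$ is algebraic by (S1) applied at
$z=Z/2$. The function $\partial_z\log f=\pm\ell\,\partial_\ell\log f$ has the same form
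and is bounded, so it is $q'+O(\eta)$ for a constant $q'$. Integrating over the range
shows that $q'=q$. For given special points, exponents and constants, the assertions of
the lemma are first--order statements. By (S3), all data can be computed.\qed

\subsection{Proof of Lemma~\ref{lem:model}}
\label{app:model}

We first treat systems that do not depend on $n$.

\paragraph{Claim.}
Consider a finite directed graph with rational weights $q_{IJ}$ on its edges $J\to I$,
in which every cycle has negative weight. Let $a_I\in\Alg$, let $f(0)\ge0$, and let
\[
f_I'=a_If_I+K\sum_{J\to I}e^{q_{IJ}z}f_J .
\]
Then each $f_I$ is zero or is $\asymp e^{c_Iz}z^{b_I}$ as $z\to\infty$. The numbers
$c_I\in\Alg$ and $b_I\in\mathbb N$ are computable and do not depend on $K>0$.

\paragraph{Proof of the claim.}
Delete the vertices that cannot be reached from the support of $f(0)$, where $f$
vanishes. The remaining $f_I$ are positive for $z>0$. Let $c_I$ be the maximum, over all
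walks from any vertex $J$ to $I$, of $a_J$ plus the weight of the walk. Call an edge
$J\to I$ \emph{tight} if $c_I=c_J+q_{IJ}$. The tight edges form an acyclic graph. If no
tight edge enters $I$, then $c_I=a_I$ and we put $b_I=0$. Otherwise let $b_I$ be the
maximum of $b_J+[c_I=a_I]$ over the tight edges $J\to I$. Put $T_I=e^{c_Iz}z^{b_I}$.

For $z\ge z_1\ge1$ we have
\begin{equation}\label{eq:voc}
f_I(z)=e^{a_I(z-z_1)}f_I(z_1)+K\sum_{J\to I}\int_{z_1}^ze^{a_I(z-s)+q_{IJ}s}f_J(s)\,ds .
\end{equation}
Induction along the tight edges gives $f_I\gtrsim T_I$. For the converse, let
\[
\Gamma_{IJ}=\sup_{z\ge z_1}\frac{K}{T_I(z)}\int_{z_1}^ze^{a_I(z-s)+q_{IJ}s}\,T_J(s)\,ds
\]
on edges, and $\Gamma_{IJ}=0$ otherwise. On tight edges, $\Gamma_{IJ}$ is bounded
uniformly in $z_1$. On the other edges it is at most
$K\int_{z_1}^\infty e^{(c_J+q_{IJ}-c_I)s}s^{b_J}ds$, which tends to zero as
$z_1\to\infty$. Since the tight edges are acyclic, $\Gamma$ has spectral radius below one
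for large $z_1$. By~\eqref{eq:voc}, the vector $F_I=\max_{[z_1,z]}f_I/T_I$ satisfies
$F\le C+\Gamma F$. So it is bounded uniformly in $z$, which proves the claim.

\paragraph{The first half of the interval.}
Write $\eps_{IJ}=n^{-p_{IJ}}e^{q_{IJ}z}$. Since $\eps_{IJ}\le1$, we have $p_{IJ}\ge0$, and
$p_{IJ}=0$ implies $q_{IJ}\le0$. By the acyclicity assumption, every cycle of edges with
$p_{IJ}=0$ has negative $q$--weight. Call the other edges \emph{small}. For these,
$\eps_{IJ}\le n^{-p_{IJ}/2}\le n^{-\delta'}$ on $[0,Z/2]$, for some $\delta'>0$.

Let $f(0)$ be a unit vector. Expand the solution as $f_I=\sum_{k,p}n^{-p}f_{I,k,p}$, where
$k$ counts the small edges used and $p$ is the sum of their exponents $p_{IJ}$. The
coefficients are determined by
\[
f_{I,k,p}'=a_If_{I,k,p}+K\!\!\sum_{J:\,p_{IJ}=0}\!\!e^{q_{IJ}z}f_{J,k,p}
+K\!\!\sum_{J:\,p_{IJ}>0}\!\!e^{q_{IJ}z}f_{J,k-1,p-p_{IJ}},
\]
with initial value $f(0)$ for $k=p=0$ and zero otherwise. They do not depend on $n$. By
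repeated variation of constants, the terms with a given $k$ contribute at most
$e^{CZ}(CZn^{-\delta'})^k$ at $z=Z/2$. On the other hand, $f_I(Z/2)\ge n^{-C}$, because
every $\eps_{IJ}$ is at least $n^{-C}$. So the terms with $k>k_0$ are negligible, for a
$k_0$ that can be computed from the data and a bound on $K$.

The terms with $k\le k_0$ form a finite system whose cycles contain no small edges, and
the claim applies to it. At $z=Z/2$, the function $n^{-p}e^{cz}z^b$ is $\asymp$ a simple
order. Hence so is $f_I(Z/2)$. For two values of $K$ we may use the same $k_0$, so this
order does not depend on $K$.

\paragraph{The second half of the interval.}
Let $\Phi(s)$ be the matrix that maps $f(Z-s)$ to $f(Z)$. Its transpose is the
fundamental matrix of a system of the form~\eqref{eq:model} in the variable $s$, with
the monomials $\eps_{JI}(Z-s)$. These satisfy the same assumptions, so the previous step
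determines $\Phi(Z/2)$. Multiplying the matrices of the two halves proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:scalar}}
\label{app:scalar}

The derivative of $\log\rho$ is bounded and, by (S2), has bounded total variation. So the
trapezoid rule for $\int\log\rho$ with unit steps has total error $O(1)$. At bounded
distance from $\theta_k$ we have $\log\rho=\log\rho(\theta_k)+O(1)$. Therefore
\begin{align*}
\sum_{t_1\le t<t_2}\log\rho(t)=\int_{\theta_1}^{\theta_2}\log\rho\,dt
&+\bigl(t_2-\theta_2-\tfrac12\bigr)\log\rho(\theta_2)\\
&-\bigl(t_1-\theta_1-\tfrac12\bigr)\log\rho(\theta_1)+O(1).
\end{align*}
By (S1), $\log\rho(\theta_k)$ is a rational multiple of $\log n$ plus $O(1)$. It remains
to show that the integral is the logarithm of an order, up to $O(1)$.

Call a function of $n$ \emph{expandable} if, up to an error $O(n^{-M})$ for any given
$M$, it is a computable finite sum of terms $(c+d\log n)n^\gamma$, with $c$ a period,
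$d\in\Alg$ and $\gamma$ rational. Expandable functions are closed under sums and under
multiplication by semialgebraic functions. They include the logarithms of positive
semialgebraic functions.

They also include the integrals $\int_1^{s_1(n)}g(s)\,ds$, where $g$ and $s_1$ are
semialgebraic functions of one variable and $g$ is continuous on the path. This is clear
if $s_1$ is constant. Otherwise let $s_\infty$ be its limit, and let $\tau=|s-s_\infty|$,
or $\tau=1/s$ if the limit is infinite. Expand $g$ into a Puiseux series in $\tau$ and
integrate term by term. Near $s_\infty$, the integral becomes $c+d\log\tau$ plus a Puiseux
series over $\Alg$, with $d\in\Alg$. The constant $c$ is a period, as we see by
subtracting the finitely many non--integrable terms from $g$ near $s_\infty$. Now
substitute the semialgebraic function $\tau(s_1(n))$.

Integration by parts gives
\[
\int_{\theta_1}^{\theta_2}\log\rho\,dt=\bigl[t\log\rho\bigr]_{\theta_1}^{\theta_2}
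-\int_{\theta_1}^{\theta_2}f\,dt,\qquad f=t\,\partial_t\log\rho .
\]
The boundary term is expandable. The function $f$ is semialgebraic and $O(n)$. Prepare it
as in~\eqref{eq:prep}, and discard the points within distance $1/n$ of a centre, which
changes the integral by $O(1)$. On what remains of a cylinder, the distance to the centre
runs between two positive semialgebraic functions. Split this interval at their geometric
mean. On either piece, let $s$ be the distance to the centre divided by its value at the
outer end of the piece. Then $s$ runs from $1$ to some $s_1(n)$, and the other end of the
unsplit interval corresponds to $s_1^2$.

We have $\psi_i=b_i(n)s^{q_i}$, where both $b_i$ and $b_is_1^{2q_i}$ are bounded. Let
$\bar b_i=\lim b_i$. We claim that $\psi_i-\bar b_is^{q_i}=O(n^{-\delta'})$ on the piece,
for some $\delta'>0$. If $s_1^{q_i}$ is bounded, this follows from (S1). Otherwise
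$\bar b_i=0$ and $|\psi_i|\lesssim s_1^{-q_i}$, which again proves the claim.

Expand $V$ by Taylor's formula around the point $(\bar b_is^{q_i})_i$. The increments are
$(b_i(n)-\bar b_i)s^{q_i}$. At a sufficiently high order this approximates $f$ on the
piece, up to $O(1/n)$, by a finite sum of products $A(n)g(s)$ of semialgebraic functions
of one variable, with $g$ continuous. Such an approximation can be found by (S3). The
piece has length $O(n)$, so the integral of $f$ over it is an expandable function plus
$O(1)$.

Altogether $\int\log\rho\,dt$ is an expandable function plus $O(1)$. It is $O(n\log n)$
by (S2), so the terms with $\gamma>1$ cancel. What remains is the logarithm of an order,
up to $O(1)$.\qed

\end{document}
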